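\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\bbG}{\mathbb G}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcN}{\mathcal N}
\newcommand{\ett}{\mathbf 1}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{On the Duality Gap of Large Optimal Switching Problems\\ with Random Lag and Brownian Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ heterogeneous production units with independent random start-up lags and failures, bounded transition intensities, positive start-up costs and free, immediate shut-down. The units are coupled through a demand of order $n$. We ask how much is lost when the coupling is replaced by a price, so that the problem splits into $n$ one-unit switching problems.

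Suppose that total output may never exceed demand, that demand is $n$ times a reflected Brownian motion with drift, and that the unit data are deterministic and Lipschitz. We prove that the duality gap is then bounded independently of $n$. It is $O(\log^2n)$ if the drift and the revenues depend smoothly on the underlying one-dimensional diffusion. If imbalance instead incurs a convex Lipschitz running penalty, and demand has volatility at least $\varsigma$, then for general adapted data the dual bound is reached within $O(\min\{\sqrt n,n^2/\varsigma^2\})$ by units that never observe each other. Examples show that the threshold $\varsigma=n^{3/4}$ cannot be lowered for such controls, and that the gap under the hard constraint can be of order $\sqrt n$ when demand is smooth or revenues are path-dependent.
\end{abstract}

\section{Introduction}
In an optimal switching problem an operator moves a system between finitely many modes, collects a revenue that depends on the mode, and pays for changes of mode. The model goes back to the valuation of mines in~\cite{BS} and is widely used for power plants~\cite{CL}. A general existence theory based on Snell envelopes is given in~\cite{DHP}.

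A real plant takes time to start and may break down. Perninge~\cite{P} introduced a model of $n$ units with random start-up lags, absorbing failures and immediate shut-down, and obtained existence of an optimal control and a dynamic programming relation. The state in that relation contains the mode and the clocks of every unit. It can be used for one unit or a few, but not for a fleet.

The usual remedy in power system operation is to announce a price for output and let each unit solve its own problem. Every price process gives an upper bound on the value $V$ of the fleet. If $V^*$ is the best such bound, the \emph{duality gap} $V^*-V$ is the error made in replacing the $n$-unit problem by $n$ one-unit problems. Lags and failures make total output fluctuate by about $\sqrt n$, and the balance constraint is not smooth, so one expects a gap of order $\sqrt n$.

Earlier bounds are of two kinds. Arguments of Shapley--Folkman type bound the gap by a multiple of the number of coupling constraints, that is, of periods or of nodes in a scenario tree~\cite{AE,BLSP,DR}. Here there is a constraint for every instant and every outcome, so they give no information. For weakly coupled Markov decision processes in discrete time, the general bound is of order $\sqrt n$, also with a common signal~\cite{BZ}. A bounded gap is known when the fluid linear program is non-degenerate~\cite{ZF,GGY}, and the order $\sqrt n$ can be attained when it is not~\cite{YWY}. For aggregative control without common noise, the bounds in~\cite{Seg} are, in our normalization, $O(\sqrt n)$ for a Lipschitz coupling cost and $O(1)$ for a smooth one.

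We show that a Brownian component in the demand can remove the $\sqrt n$ term in continuous time, with no non-degeneracy condition on the relaxed solution. Our main result, Theorem~\ref{thm:hard}, concerns the constraint that output never exceeds demand. For deterministic Lipschitz unit data and reflected Brownian demand with volatility of order $n$, it gives
\[
0\le V^*-V\le C,
\]
where $C$ does not depend on $n$ and no two units need be alike. With a drift and revenues that depend smoothly on a one-dimensional diffusion, the bound is $C\log^2(2n)$. Theorem~\ref{thm:soft} treats running penalties, for which general adapted data are allowed and no communication between units is needed. Theorem~\ref{thm:low} shows that randomness of the demand is not by itself enough under the hard constraint.

It is classical that a demand with a density smooths a one-period recourse function~\cite{BL}. Over a period of length $h$ this gives a curvature bound of order $1/(n\sqrt h)$, which is useless as $h\to0$. We instead read the curvature off the Bellman equation, in the spirit of the second derivative estimates in~\cite{Kr}. It is controlled by the effect of shifting the whole fleet in time, and that effect is small because the lags have bounded, Lipschitz intensities. We then convert smoothness in the demand into a bound on the cost of each random event in the fleet. The control itself re-solves a relaxation and is analysed by summing one-step losses, an idea that we take from~\cite{JK,VB}.

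Section~\ref{sec:prel} contains the model and the statements. The penalized problem is treated in Section~\ref{sec:soft}. Section~\ref{sec:grid} establishes the regularity of a relaxed problem on a time grid, and Section~\ref{sec:hard} uses it to prove the main theorem. The lower bounds are proved in Section~\ref{sec:low}.

\section{Preliminaries}\label{sec:prel}
Fix $T<\infty$ and $K\ge1$. Throughout, $C$ is a constant that depends only on $K$ and $T$ and may change between lines.

The probability space is a product $\Omega^B\times\Omega'$. The first factor carries a Brownian motion $(B_t)_{t\ge0}$. The second carries Poisson random measures $\mcN_1,\dots,\mcN_n$ on $(0,\infty)\times[0,2K)$ with Lebesgue intensity, and uniform variables $\zeta_1,\dots,\zeta_n$ for randomization, all independent. We use the following notation.
\begin{itemize}
\item $\bbF$ is the augmented filtration of $B$, $\bbG^i$ is that of $(B,\mcN_i,\zeta_i)$, and $\bbG=(\mathcal G_t)$ is that of all these objects. The $\zeta_i$ are known at time $0$.
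\item $\bar\E$ is integration over $\Omega'$, that is, expectation given $B$.
\item $\alpha^i_t\in\{\text{off},\text{starting},\text{on},\text{failed}\}$ is the mode of unit $i$, and $\nu^i_t$ is the time of its latest start. All units are initially off.
\end{itemize}
At an atom $(t,e)$ of $\mcN_i$, a starting unit comes on if $e<\lambda_i(t,\nu)$. A unit that is starting or on fails if $K\le e<K+\rho_i(t,\nu,\alpha)$. Failure is permanent.

A \emph{control} is an a.s.\ finite sequence of orders, given at $\bbG$-stopping times on the basis of the information then available. A \emph{start} moves a unit from off to starting at cost $c_i(t)$. A \emph{stop} moves it from starting or on to off, immediately and at no cost. Several orders may be given at once, and they follow any transition at that instant. Let $\mcU$ be the set of controls with finite expected cost. A control is \emph{decentralized} if the orders to unit $i$ use only $\bbG^i$.

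Unit $i$ produces $p_i$ when on. Total output, measured after the orders at time $t$, and its conditional mean are
\[
X_t:=\sum_ip_i\ett_{[\alpha^i_t=\rm on]},\qquad \bar X_t:=\bar\E X_t .
\]
The reward is $J(u):=\sum_iJ_i(u)$, where
\[
J_i(u):=\E\Big[\int_0^T\psi_i(t,\nu^i_t,\alpha^i_t)\,dt-\sum_{\text{starts }\tau\text{ of unit }i}c_i(\tau)\Big].
\]
The first assumption is always in force.

\begin{ass}\label{ass:gen}
The maps $\lambda_i,\rho_i\ge0$ and $\psi_i$ are $\bbF$-predictable, jointly measurable with $\nu$, and bounded in absolute value by $K$. The revenue $\psi_i$ vanishes in the modes off and failed. The costs are $\bbF$-progressive with $c_i\ge1/K$, and $|p_i|\le1$.
\end{ass}

\begin{rem}
This is the model of~\cite{P} for units whose intensities do not depend on one another. We omit terminal rewards and shut-down costs, the revenue depends on the activation time rather than on the time spent on, and output is constant while a unit is on.
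\end{rem}

For a bounded $\bbF$-progressive process $\pi$, the one-unit problem with price $\pi$ has value
\[
v_i(\pi):=\sup_{u\in\mcU}\Big\{J_i(u)-\E\int_0^T\pi_t\cdot p_i\ett_{[\alpha^i_t=\rm on]}\,dt\Big\}.
\]

\begin{ass}\label{ass:hard}
The Brownian motion is one-dimensional, and:
\begin{enumerate}[(i)]
\item $dZ_t=a(t,Z_t)dt+\sigma dB_t$, with constants $Z_0\ge0$ and $\sigma\in[1/K,K]$. The drift $a$ is bounded by $K$ and $K$-Lipschitz in $t$.
\item The $p_i\in[1/K,1]$ and $c_i\in[1/K,K]$ are constants. The intensities are deterministic, and the revenues are deterministic functions $\psi_i(t,\nu,\alpha,z)$ evaluated at $z=Z_t$. The maps $\lambda_i,\rho_i,\psi_i$ are $K$-Lipschitz in $(t,\nu)\in[0,T]^2$.
\item The first two derivatives of $a$ and $\psi_i$ in $z$ exist and are bounded by $K$.
\end{enumerate}
\end{ass}

Put $D:=nZ$. To keep the demand non-negative we use the Skorokhod reflection
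\[
R_t:=D_t+L_t,\qquad L_t:=\sup_{s\le t}(D_s)^-,
\]
which agrees with $D$ until $D$ first reaches zero.

\medskip\noindent\textbf{Problem 1.} Maximize $J(u)$ over $u\in\mcU$ subject to $X_t\le R_t$ for all $t\in[0,T]$, a.s.

\medskip
We write $V$ for the value and
\[
V^*:=\inf_{\pi\ge0}\Big\{\sum_iv_i(\pi)+\E\int_0^T\pi_tR_t\,dt\Big\}
\]
for the dual bound. Clearly $0\le V\le V^*\le KnT$.

\begin{thm}\label{thm:hard}
Under Assumption~\ref{ass:hard}, $V^*-V\le C\log^2(2n)$. If, in addition, $a$ and the $\psi_i$ do not depend on $z$, then $V^*-V\le C$.
\end{thm}

\begin{rem}
For a price $\pi\ge0$ and a feasible $u$, the dual objective minus $J(u)$ equals $\E\int\pi(R-X)dt\ge0$ plus the sum of the amounts that the $n$ owners could gain by deviating from $u$ at that price. Hence there are a price and a feasible control for which the \emph{total} incentive to deviate obeys the bound in the theorem.
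\end{rem}

\begin{ass}\label{ass:soft}
The outputs $p_i$ and the demand $D$ take values in $\R^d$, and $\Phi:\R^d\to\R$ is convex and $K$-Lipschitz. The demand is an $\bbF$-It\^o process, $dD_t=\beta_tdt+\Sigma_tdB_t$, with
\[
\E\int_0^T(|\beta_t|^2+|\Sigma_t|^2)dt\le K^2n^2,\qquad \Sigma_t\Sigma_t^\top\ge\varsigma^2I
\]
for some $\varsigma>0$. Here $|\Sigma|$ is the Frobenius norm.
\end{ass}

\noindent\textbf{Problem 2.} Maximize $J(u)-\E\int_0^T\Phi(X_t-D_t)dt$ over $u\in\mcU$.

\medskip
Let $V_\Phi$ be the value and $V_\Phi^{\rm dec}$ the supremum over decentralized controls. With $\Phi^*$ the convex conjugate, the dual bound is
\[
V^*_\Phi:=\inf_\pi\Big\{\sum_iv_i(\pi)+\E\int_0^T(\pi_t\cdot D_t+\Phi^*(\pi_t))dt\Big\}.
\]

\begin{thm}\label{thm:soft}
Under Assumption~\ref{ass:soft},
\[
V^{\rm dec}_\Phi\le V_\Phi\le V^*_\Phi\le V^{\rm dec}_\Phi+C\min\{\sqrt n,\;n^2/\varsigma^2\}.
\]
\end{thm}

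\begin{thm}\label{thm:low}
There is a $c>0$ such that the following hold for all large even $n$, with $K$ and $T$ independent of $n$.
\begin{enumerate}[(i)]
\item If $\sigma=0$ is allowed in Assumption~\ref{ass:hard}, there is an instance with $V^*-V\ge c\sqrt n$.
\item There is also such an instance with $Z=1+B$, if the revenues are only required to satisfy Assumption~\ref{ass:gen}.
\item For each $0<\varsigma\le cn^{3/4}$ there is an instance satisfying Assumption~\ref{ass:soft} with $V_\Phi-V_\Phi^{\rm dec}\ge c\sqrt n$.
\end{enumerate}
\end{thm}

We will need the primal form of the dual bound.

\begin{lem}\label{lem:dual}
For any convex Lipschitz $\Phi$ and any square integrable $\bbF$-progressive $D$,
\begin{equation}\label{eq:relax}
V^*_\Phi=\sup_{u\in\mcU}\Big\{J(u)-\E\int_0^T\Phi(\bar X_t-D_t)dt\Big\},
\end{equation}
and the supremum may be restricted to decentralized controls.
\end{lem}

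\begin{proof}
The set of pairs $(J(u),\bar X)$ is convex, since two controls can be mixed by an initial coin toss. The functional $x\mapsto\E\int\Phi(x_t-D_t)dt$ is convex and continuous on the square integrable $\bbF$-progressive processes. Its conjugate is $\pi\mapsto\E\int(\pi\cdot D+\Phi^*(\pi))dt$, which is finite only for bounded $\pi$. Moreover,
\[
\sup_u\Big\{J(u)-\E\int_0^T\pi_t\cdot\bar X_t\,dt\Big\}=\sum_iv_i(\pi).
\]
Thus \eqref{eq:relax} is the Fenchel--Rockafellar duality formula~\cite{R}.

Given $u$, let unit $i$ use $\zeta_i$ to simulate independent copies of all the $\zeta_j$ and of the $\mcN_j$, $j\ne i$, and follow the orders that $u$ would then give it. This control is decentralized. It preserves the joint law of $B$ and each single unit, and therefore $J$ and $\bar X$.
\end{proof}

\section{The penalized problem}\label{sec:soft}
Start-up costs force the output to have bounded variation, while the demand has unbounded variation. The imbalance therefore spends little time near the kinks of $\Phi$. We make this quantitative by the argument behind Tanaka's formula.

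\begin{proof}[Proof of Theorem~\ref{thm:soft}]
The first inequality is trivial, and the second follows from \eqref{eq:relax} and Jensen's inequality. Let $u$ be a decentralized control that is $\epsilon$-optimal in \eqref{eq:relax}, with $\epsilon\le1$, and put $Y:=\bar X-D$. It suffices to bound
\[
\mathcal E:=\E\int_0^T\big(\Phi(X_t-D_t)-\Phi(Y_t)\big)dt .
\]
The units are independent given $B$, so $\bar\E|X_t-\bar X_t|\le\sqrt n$ and $\mathcal E\le KT\sqrt n$.

\medskip\noindent\textbf{Step 1.} Let $S$ be the total number of starts. Comparison with the empty control gives $\E S/K\le2KnT+1$. Hence the total variation of $\bar X$ satisfies $\E|\bar X|_{TV}\le2\E S\le Cn$.

\medskip\noindent\textbf{Step 2.} A centred variable with values in $[-1,1]$ is dominated in convex order by a symmetric sign. A symmetric sign is in turn dominated by $\sqrt{\pi/2}\,g$, where $g$ is standard normal, since it equals $\E[\sqrt{\pi/2}\,g\mid\operatorname{sign}g]$. As $\frac\pi2\sum_ip_ip_i^\top\le2nI$, it follows that
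\[
\bar\E\,\Phi(X_t-D_t)\le\Phi_{2n}(Y_t),
\]
where $\Phi_s$ is the convolution of $\Phi$ with the normal law $N(0,sI)$. By the heat equation,
\begin{equation}\label{eq:heat}
\mathcal E\le\frac12\int_0^{2n}\E\int_0^T\Delta\Phi_s(Y_t)\,dt\,ds .
\end{equation}

\noindent\textbf{Step 3.} For $s>0$ the function $\Phi_s$ is smooth, convex and $K$-Lipschitz. In It\^o's formula for $\Phi_s(Y)$, the terms due to $\bar X$, including its jumps, are bounded by $K|\bar X|_{TV}$. Therefore
\[
\frac{\varsigma^2}2\E\int_0^T\Delta\Phi_s(Y_t)dt\le K\E\Big[|Y_T-Y_0|+|\bar X|_{TV}+\int_0^T|\beta_t|dt\Big]\le Cn .
\]
With \eqref{eq:heat} this gives $\mathcal E\le Cn^2/\varsigma^2$.
\end{proof}

\section{The relaxed problem on a grid}\label{sec:grid}
Assumption~\ref{ass:hard} holds in this section and the next. Put $\gamma_n:=1$ if $a$ and the $\psi_i$ do not depend on $z$, and $\gamma_n:=\log_2^2(2n)$ otherwise. Let
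\[
h:=T/N,\qquad t_k:=kh,\qquad\delta:=\sigma\sqrt h,\qquad\kappa:=K^2,
\]
with $N$ so large that $n\delta\le1$ and $K^2\sqrt h\le1/2$. No constant below depends on $N$.

We replace $Z$ by a walk that moves from $z$ at time $t_k$ to $z+\xi\delta$, where the \emph{sign} $\xi$ equals $\pm1$ with probability $\frac12(1\pm a(t_k,z)\sqrt h/\sigma)$. Revenues in a period use the value of the walk at the beginning of that period. The units evolve as before, but receive orders only at $t_0,\dots,t_{N-1}$. At these times a unit that has not failed can be left alone, stopped, or (re)started. Its state, consisting of its mode and activation time, ranges over a finite set.

Output is limited by a \emph{budget} $b$, which moves by $\xi n\delta$ along with the walk. At time $t_k$ the operator may raise the budget permanently by any $w\ge0$, at cost $\kappa(T-t_k)w$. These purchases will be removed in Lemma~\ref{lem:withhold}.

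A \emph{plan} from $(k,z,b,\mu)$, where $\mu=(\mu_1,\dots,\mu_n)$, begins with the state of unit $i$ distributed as $\mu_i$. Its orders may depend on the initial states, past signs, past atoms and independent auxiliary randomness. Its purchases depend on past signs only. At each $t_j$, $k\le j<N$, after the orders and purchases, the \emph{expected output given the signs} must not exceed the budget. Let $W_k(z,b,\mu)$ be the best expected revenue minus costs, with $W_N=0$.

This is a finite linear program in the purchases and in the probabilities of each unit's state and action given the signs. Thus $W_k$ is continuous and concave in $(b,\mu)$. There is an optimal \emph{Markov} plan, in which the action of a unit is drawn from a law depending only on the past signs and on its own state.

Write $\mu q$ for the laws obtained by applying randomized actions $q$, and $\mu P_k$ for the laws after one period without orders. Let $X(\mu)$ be the mean output, $r_k(z,\mu)$ the mean revenue in the period, and
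\[
Q_k(z,b,\mu):=r_k(z,\mu)+\E\,W_{k+1}(z+\xi\delta,b+\xi n\delta,\mu P_k).
\]
With $\cost(q,w)$ the expected cost of the starts and the purchase, the Bellman equation is
\begin{equation}\label{eq:bell}
W_k(z,b,\mu)=\max\big\{Q_k(z,b+w,\mu q)-\cost(q,w):\ X(\mu q)\le b+w\big\}.
\end{equation}
Two actions at the same instant can be merged at no extra cost. Hence, for all $(q,w)$,
\begin{equation}\label{eq:merge}
W_k(z,b,\mu)\ge W_k(z,b+w,\mu q)-\cost(q,w).
\end{equation}
For a maximizer in \eqref{eq:bell} there is equality in \eqref{eq:merge}, and $Q_k=W_k$ at $(z,b+w,\mu q)$. Also, $W_k$ is non-decreasing and $\kappa T$-Lipschitz in $b$, and
\begin{equation}\label{eq:neg}
W_k(z,b,\mu)=W_k(z,0,\mu)+\kappa(T-t_k)b,\qquad b\le0 .
\end{equation}

\subsection{First estimates}
\begin{lem}\label{lem:starts}
Under an optimal Markov plan, the number $S_i$ of starts of unit $i$ satisfies $\E[S_i^3\mid x]\le C$ for every initial state $x$ with $\mu_i(x)>0$.
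\end{lem}

\begin{proof}
Consider a history of signs and a state of unit $i$ that occur together with positive probability. The expected number of remaining starts is at most $K^2T$. Otherwise the unit's expected remaining reward would be negative, and stopping it for good would improve the plan without raising output. With $m:=\lceil2K^2T\rceil$, Markov's inequality applied after every $m$ starts gives $\Prob[S_i\ge jm\mid x]\le2^{-j}$.
\end{proof}

We will often let one unit, the \emph{copy}, \emph{imitate} another with the same data, the \emph{original}, with a time shift $s$ that is a non-zero multiple of $h$. The copy is driven by the Poisson measure of the original translated by $s$. It receives the orders of the original with the same translation. If the copy is restricted to the grid, an order waits until the next grid time. An atom is \emph{bad} if it acts differently on the two units or occurs while an order is waiting. After a bad atom the copy is stopped for good at the first opportunity.

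\begin{lem}\label{lem:copy}
The copy pays no more for starts than the original. At every time when it can receive orders, its output after these orders is at most that of the original at the corresponding time. If at most $m$ orders have to wait, then, given the demand, the expected revenue of the copy is at least that of the original minus $C(|s|+mh+\omega)$. Here $\omega$ is the largest difference between the $z$-arguments of their revenues at corresponding times.
\end{lem}

\begin{proof}
Until the first bad atom, and outside the waiting periods, the two units are in the same mode. This gives the first two claims. Their arguments $(t,\nu)$ then differ by at most $3|s|$, so bad atoms have intensity at most $C|s|$ and the revenue rates differ by at most $C(|s|+\omega)$. The waiting periods have total length at most $mh$, and the horizons differ by $|s|$. A bad atom costs at most $2KT$.
\end{proof}

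\begin{lem}\label{lem:reg}
\begin{enumerate}[(i)]
\item $W_k$ is $Cn$-Lipschitz in $z$, and
\[
W_k(z+r,b,\mu)+W_k(z-r,b,\mu)-2W_k(z,b,\mu)\ge-Cnr^2 .
\]
\item For $b\ge-1$ and $k<N$, $\ |W_{k+1}(z,b,\mu P_k)-W_k(z,b,\mu)|\le Cnh$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:neg} we may assume $b\ge-1$ in (i) as well. An optimal plan buys only what it needs, so its total purchase is at most $n+1+n\max_j|z_j-z|$, where $(z_j)$ is the walk. Together with Lemma~\ref{lem:starts}, this shows that the expected payoff $\Theta$ of an optimal Markov plan, given the signs, satisfies $\|\Theta\|_2\le Cn$.

(i) Use the same plan, as a function of the signs, from $z+r$ with $|r|\le1$. It remains feasible. Its conditional payoff $\Theta_r$ has first and second derivatives in $r$ bounded by $Cn$. The likelihood ratio of the signs is $\ell_r=\prod_j(1+m_j(r))$, where the $m_j$ are martingale differences that, with their first two derivatives, are bounded by $C\sqrt h$.

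Let $\ell$ denote a partial product. Then $(\ell,\ell',\ell'')$ is a martingale whose increments are at most $C\sqrt h$ times its current norm. By the discrete Gronwall inequality, $\ell_r,\ell'_r,\ell''_r$ have $L^2$-norm at most $C$. Hence $r\mapsto\E[\ell_r\Theta_r]$ has first and second derivatives bounded by $Cn$. This function lies below $W_k(z+r,b,\mu)$ and touches it at $r=0$. Both claims follow for $|r|\le1$. The Lipschitz bound then extends to all $r$ and implies the second claim for $|r|>1$.

(ii) Take an optimal Markov plan for either problem, and let the units of the other problem imitate it with shift $\pm h$, using the same sequence of signs and purchases. The initial states of a unit and its copy can be coupled to agree with probability at least $1-2Kh$. If they differ, the copy is stopped for good.

No order has to wait, so by Lemma~\ref{lem:copy} the imitation is feasible and loses at most $Cnh$ in revenue. If it runs one period early, purchases cost $\kappa h$ more per unit of budget. In that case we also stop all units at $t_{N-1}$ and buy at most one more unit of budget, at cost $\kappa h$. Finally, the probabilities of corresponding signs differ by at most $Ch^{3/2}$, so their likelihood ratio $\ell$ satisfies $\|\ell-1\|_2\le Ch$. The total loss is at most $Cnh$.
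\end{proof}

\subsection{Curvature in the budget}
\begin{prop}\label{prop:curv}
For all $(k,z,b,\mu)$ and every multiple $\eta\ge1$ of $n\delta$,
\[
2W_k(z,b,\mu)-W_k(z,b+\eta,\mu)-W_k(z,b-\eta,\mu)\le C\gamma_n\eta^2/n .
\]
\end{prop}

\begin{proof}
We may assume $k<N$.

\medskip\noindent\textbf{Step 1.} We first bound the curvature in the direction in which the walk moves. Put
\[
\Delta(z,b,\mu):=W_k(z+\delta,b+n\delta,\mu)+W_k(z-\delta,b-n\delta,\mu)-2W_k(z,b,\mu).
\]
For $b\ge0$ we have
\[
|Q_k-W_k-\tfrac12\Delta|\le Cnh .
\]
Indeed, $|r_k|\le Knh$, and Lemma~\ref{lem:reg}(ii) lets us replace $W_{k+1}(\cdot,\cdot,\mu P_k)$ by $W_k(\cdot,\cdot,\mu)$. By the Lipschitz bounds, the bias of the sign contributes at most $C\sqrt h\,n\delta$.

If $X(\mu)\le b$, then $Q_k\le W_k$ and so $\Delta\le Cnh$. For an arbitrary state, let $(q,w)$ be a maximizer in \eqref{eq:bell}. Then \eqref{eq:merge} gives $\Delta(z,b,\mu)\ge\Delta(z,b+w,\mu q)$, and $Q_k=W_k$ at the latter state. Consequently,
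\begin{equation}\label{eq:hjb}
\Delta\ge-Cn\delta^2\ \text{ everywhere},\qquad \Delta\le Cn\delta^2\ \text{ where }X(\mu)\le b .
\end{equation}
If the data do not depend on $z$, neither does $W_k$. A second difference with step $mn\delta$ is a sum of $m^2$ second differences with step $n\delta$, so the proposition follows in that case.

\medskip\noindent\textbf{Step 2.} In the general case put $g(z,y):=W_k(z,n(z+y),\mu)/n$, and call $(z,y)$ \emph{feasible} if $n(z+y)\ge X(\mu)$. The function $g$ is $C$-Lipschitz and concave in $y$. Let $\gamma$ be the smallest number $\ge1$ such that
\begin{equation}\label{eq:gamma}
2g(z,y)-g(z,y+r)-g(z,y-r)\le\gamma r^2
\end{equation}
for all $\mu,z,y$ and all multiples $r\ge1/n$ of $\delta$. It is finite because $g$ is Lipschitz. We must show that $\gamma\le C\gamma_n$. By \eqref{eq:merge}, used as in Step 1, only feasible $(z,y)$ need be considered.

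Fix such a point and such an $r$. For $y'\ge y-r$ define
\[
G(y'):=\big(g(z+r+\delta,y')-g(z+r,y')\big)/\delta .
\]
The first and second inequalities in \eqref{eq:hjb} give, respectively,
\begin{align*}
g(z,y-r)&\ge g(z+r,y-r)-rG(y-r)-Cr^2,\\
g(z,y+r)&\ge g(z-r,y+r)+rG(y+r)-Cr^2 .
\end{align*}
In the second line we used that $(z',y+r)$ is feasible for $z'\ge z-r$. By Lemma~\ref{lem:reg}(i),
\[
g(z+r,y-r)+g(z-r,y+r)\ge2g(z,y)-Cr^2.
\]
Adding these inequalities,
\begin{equation}\label{eq:mixed}
2g(z,y)-g(z,y+r)-g(z,y-r)\le Cr^2+r\,|G(y-r)-G(y+r)| .
\end{equation}

\noindent\textbf{Step 3.} We estimate the last term by the dyadic argument of Marchaud's inequality. The points $(z',y')$ with $z'\ge z+r$ and $y'\ge y-r$ are feasible. By \eqref{eq:hjb}, for each positive multiple $s$ of $\delta$,
\[
\Big|G(y')-\frac{g(z+r+s,y')-g(z+r,y')}s\Big|\le Cs .
\]
Write $G_t:=G(y-r+t)$. For a multiple $t\ge1/n$ of $\delta$, concavity and \eqref{eq:gamma} yield
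\[
|G_0-2G_t+G_{2t}|\le Cs+\gamma t^2/s\le C\sqrt\gamma\,t,
\]
where we chose $s\in[\sqrt\gamma\,t,2\sqrt\gamma\,t]$. Hence
\[
|G_0-G_t|\le\tfrac12|G_0-G_{2t}|+C\sqrt\gamma\,t.
\]
Iterate this $m:=\lceil\log_2(2n)\rceil$ times, starting from $t=2r$. Since $|G|\le C$ and $2^{-m}\le r$, we get $|G_0-G_{2r}|\le C\sqrt\gamma\,mr$. Now \eqref{eq:mixed} and the minimality of $\gamma$ give $\gamma\le C\sqrt\gamma\,m$, so $\gamma\le Cm^2$.
\end{proof}

\subsection{The cost of revealing the state of a unit}
A change in the state of one unit changes its whole future output. We therefore need Proposition~\ref{prop:curv} for perturbations that vary in time. Fix $(k,z,b,\mu)$. For $v=(v_j)_{k\le j<N}$ adapted to the signs, let $H(v)$ be the value when the constraint at $t_j$ is tightened by $v_j$. Then $H$ is finite and concave, and $H(0)=W_k(z,b,\mu)$. Put
\[
\Gamma(v):=2H(0)-H(v)-H(-v),\qquad |v|_{TV}:=\sum_{j\ge k}|v_j-v_{j-1}|,\quad v_{k-1}:=0 .
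\]

\begin{lem}\label{lem:bv}
$\Gamma(v)\le C(\gamma_n/n)\,\E[(1+|v|_{TV})^3]$.
\end{lem}

\begin{proof}
Suppose first that $v_j=\eta e\ett_{[\tau\le j]}$, where $\tau$ is a stopping time, $e=\pm1$ is known at $\tau$, and $\eta$ is as in Proposition~\ref{prop:curv}. Follow an optimal plan until $\tau$, reaching $(z_\tau,b_\tau,\mu_\tau)$, and then continue optimally with budget $b_\tau\mp\eta e$. This gives
\[
H(\pm v)\ge H(0)+\E\big[\ett_{[\tau<N]}\big(W_\tau(z_\tau,b_\tau\mp\eta e,\mu_\tau)-W_\tau(z_\tau,b_\tau,\mu_\tau)\big)\big].
\]
Hence $\Gamma(v)\le C(\gamma_n/n)\eta^2\,\Prob[\tau<N]$.

For general $v$ and $\theta\ge0$, let $\tau_\theta$ be the first index at which the accumulated variation of $v$ exceeds $\theta$, or $N$ if there is none. Let $e_\theta$ be the sign of the increment at that index. Then
\[
v=\int_0^\infty v^\theta d\theta,\qquad v^\theta_j:=e_\theta\ett_{[\tau_\theta\le j]}.
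\]
Let $\eta_\theta$ be $(1+\theta)^2$ rounded up to a multiple of $n\delta$, so that $\int_0^\infty d\theta/\eta_\theta\le1$. Since $\Gamma$ is convex and $\Gamma(0)=0$,
\[
\Gamma(v)\le\int_0^\infty\frac{\Gamma(\eta_\theta v^\theta)}{\eta_\theta}d\theta\le\frac{C\gamma_n}n\int_0^\infty(1+\theta)^2\,\Prob[|v|_{TV}>\theta]\,d\theta .\qedhere
\]
\end{proof}

We identify a state with the point mass at that state.

\begin{prop}\label{prop:sample}
There is a $\Lambda\le C\gamma_n/n$ such that, for all $(k,z,b,\mu)$, if $x=(x_1,\dots,x_n)$ has independent components $x_i\sim\mu_i$, then
\[
W_k(z,b,\mu)-\E\,W_k(z,b,x)\le\Lambda\sum_i\big(1-\max_{x'}\mu_i(x')\big).
\]
\end{prop}

\begin{proof}
We sample the units one at a time, so it is enough to treat a single unit $i$. Let $f(m)$ be $W_k$ as a function of the law $m$ of that unit, the other laws being fixed and arbitrary. Put $\chi(m):=1-\sum_xm(x)^2$.

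Take an optimal Markov plan for $m$. For $x$ in the support of $m$, let $y^x$ be the expected output process of unit $i$ given the signs and the initial state $x$. Let $r^x$ be its expected reward given $x$, and let $\bar y,\bar r$ be the averages over $x\sim m$. The unit is on during at most $S_i+1$ spells. Lemma~\ref{lem:starts} and Jensen's inequality therefore give $\E|y^x|_{TV}^3\le C$.

Consider the law $m^x:=\frac12m+\frac12x$. We build a plan for it by averaging two solutions of the flow equations of the linear program. The first is the given plan with unit $i$ starting in state $x$. It earns $f(m)+r^x-\bar r$ and exceeds the budget by at most $y^x-\bar y$. The second is an optimal plan for $m$ with the constraints tightened by $y^x-\bar y$. Their average is feasible, so
\[
f(m^x)\ge\tfrac12\big(f(m)+r^x-\bar r\big)+\tfrac12H(y^x-\bar y).
\]
Let $x,x'$ be independent with law $m$. By concavity, symmetry and Lemma~\ref{lem:bv},
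\[
\E H(y^x-\bar y)\ge\E H(y^x-y^{x'})=f(m)-\tfrac12\E\,\Gamma(y^x-y^{x'})\ge f(m)-\frac{C\gamma_n}n\Prob[x\ne x'] .
\]
Thus $\E f(m^x)\ge f(m)-C(\gamma_n/n)\chi(m)$.

A direct computation gives $\E m^x=m$ and $\E\chi(m^x)=\frac34\chi(m)$. Repeating the step $m\mapsto m^x$ therefore produces a martingale that converges to a point mass, whose location has law $m$. The expected losses form a geometric series with sum at most $4C(\gamma_n/n)\chi(m)$. The claim follows since $f$ is continuous and $\chi(m)\le2(1-\max_xm(x))$.
\end{proof}

\section{The problem with a hard constraint}\label{sec:hard}
Write $W:=W_0(Z_0,nZ_0,\text{all off})$. We first construct a policy for the actual units on the grid. At time $t_k$, with actual states $x$ and budget $b$, the operator performs the following \emph{round}.
\begin{enumerate}[1.]
\item Find a maximizer $(q,w)$ in \eqref{eq:bell} for $\mu=x$. Buy $w$ and draw the actions of the units independently from $q$.
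\item If, under $q$, the expected number of units taken out of the mode on exceeds one, perform a new round at the same instant. Otherwise wait until $t_{k+1}$.
\end{enumerate}
A round that is not the last at its instant takes a unit out of the mode on with probability at least $1-1/e$, and no round brings a unit on. The number of rounds therefore has finite expectation.

\begin{prop}\label{prop:round}
Suppose that $6K\Lambda\le1$. Under this policy, output exceeds the budget by at most one at each grid time. The total number $S$ of starts satisfies $\E S\le Cn$, and the expected payoff is at least $W-C\gamma_n$.
\end{prop}

\begin{proof}
In the last round at an instant, the output before the round is at most $X(xq)+1\le b+w+1$, and the round does not raise it.

Whether a round is the last is decided by $q$, before the actions are drawn. If it is not the last, use equality in \eqref{eq:merge} and apply Proposition~\ref{prop:sample} to $W_k$ and the laws $xq$. If it is the last, use \eqref{eq:bell} and apply Proposition~\ref{prop:sample} to $W_{k+1}$ and the laws $xqP_k$. In both cases the current relaxed value is at most the sum of three terms: the expected payoff until the next round, the expected relaxed value at that round, and $\Lambda$ times the expected number of units whose state has changed.

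Each start accounts for at most three changes: the start itself, coming on, and a stop or failure. Summing over rounds, the expected payoff $\mathcal P$ satisfies
\[
\mathcal P\ge W-3\Lambda\E S .
\]
The policy keeps the budget non-negative, so it spends at least as much on purchases as the best plan that starts no unit. That plan has payoff at most $W$. Hence $\mathcal P\le W+KnT-\E S/K$. The two inequalities give $\E S\le2K^2nT$, and then $\mathcal P\ge W-C\gamma_n$.
\end{proof}

The next lemma shows that purchases beyond the regulator $L$ can be dispensed with.

\begin{lem}\label{lem:withhold}
For $u\in\mcU$ let $U_t:=\sup_{s\le t}(X_s-D_s)^+$. Then
\[
V\ge J(u)-\kappa\,\E\int_0^T(U_t-L_t+1)dt .
\]
\end{lem}

\begin{proof}
Define $u'$, with output $X'$, by following $u$ with one exception. Whenever $X'_t>0$ and $X'_t\ge R_t$, stop units that are on, one at a time, until $X'_t<R_t$ or $X'_t=0$. Call such a unit \emph{withheld} for as long as it remains on under $u$. When $u$ stops it, it resumes following $u$. If it fails under $u$, it stays off for good. There is at most one extra stop per start, so $u'\in\mcU$, and $u'$ is feasible.

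We claim that the withheld output $Y:=X-X'$ satisfies $Y_t\le U_t-L_t+1$. This holds at time $0$. It also holds at any time $s$ at which a unit becomes withheld or $R_s=0$, because then $X'_s\ge R_s-1$ while $X_s\le D_s+U_s$. For general $t$, let $s\le t$ be the last time of one of these kinds. On $[s,t]$, $Y$ does not increase, $L$ is constant and $U$ does not decrease. This proves the claim.

At most $KY_t$ units are withheld at time $t$. Each loses revenue at rate at most $K$, and there are no extra starts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
If $6K\Lambda>1$, then $n\le C\gamma_n$ and the claim follows from $V^*-V\le KnT$. Assume that $6K\Lambda\le1$. Below, $n$ is fixed and $o(1)$ refers to $h\to0$.

\medskip\noindent\textbf{Step 1.} We find a control $u$ with a bounded number of orders such that
\begin{equation}\label{eq:near}
J(u)\ge V^*-2,\qquad \E\,\mathsf e\le1,\quad\text{where }\mathsf e:=\sup_{t\le T}(\bar X_t-R_t)^+ .
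\end{equation}
Apply Lemma~\ref{lem:dual} with demand $R$ and $\Phi(y)=My^+$. The corresponding dual bound is at least $V^*$. So there is a $u$ with $J(u)\ge V^*-1$ and $\E\int(\bar X-R)^+dt\le(KnT+1)/M$.

Since the intensities are bounded, $\bar X_t-\bar X_s\le Kn(t-s)$ for $s\le t$. Also $\bar X_0=0\le R_0$. Hence, for every $r>0$,
\[
\mathsf e\le\frac1r\int_0^T(\bar X_t-R_t)^+dt+Knr+\sup_{|t-s|\le r}|R_t-R_s| .
\]
Choosing $r$ small and then $M$ large gives $\E\,\mathsf e\le1$. Finally, stop all units for good instead of executing the $S_0$-th start. This does not raise output, and for large $S_0$ it lowers $J$ by at most one.

\medskip\noindent\textbf{Step 2.} We embed the walk in $Z$. Continue $Z$ after $T$ without drift, and let $\Prob^0$ be the equivalent measure under which $(Z-Z_0)/\sigma$ is a Brownian motion. Let $T_0=0,T_1,\dots$ be the successive times at which $Z$ has moved by $\delta$. Under $\Prob^0$ the increments of $(T_k)$ are i.i.d.\ with mean $h$ and variance $2h^2/3$. Put $\epsilon:=h\lceil h^{-3/4}\rceil$. Kolmogorov's inequality gives $\Prob^0[\max_{k\le N}|T_k-t_k|>\epsilon]\to0$. By path continuity and bounded fourth moments,
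\[
\omega_h:=\max_{k\le N}\ \sup_{t\ge0,\ |t-t_k|\le2\epsilon}|Z_t-Z_{T_k}|\to0\quad\text{in }L^2(\Prob^0).
\]
Define
\[
\frac{d\Prob^h}{d\Prob^0}:=\prod_{k<N}\Big(1+\sigma^{-2}a(t_k,Z_{T_k})(Z_{T_{k+1}}-Z_{T_k})\Big).
\]
Under $\Prob^h$, $(Z_{T_k})$ is the walk of Section~\ref{sec:grid}. By symmetry, the increments of the path between successive $T_k$, each multiplied by its sign, are independent of the signs under $\Prob^0$. This remains true under $\Prob^h$, whose density depends only on the signs. They may therefore serve as auxiliary randomness in a plan.

Expanding the logarithm shows that the densities converge in probability to the Girsanov density $d\Prob/d\Prob^0$. They are bounded in $L^4(\Prob^0)$, so they converge in $L^2(\Prob^0)$. For variables bounded in $L^2(\Prob^0)$, expectations under $\Prob^h$ and $\Prob$ thus differ by $o(1)$.

\medskip\noindent\textbf{Step 3.} We bound $W$ from below. Under $\Prob^h$, let the units on the grid imitate the control in \eqref{eq:near} with shift $\epsilon$. At the first $k$ with $T_k<t_k-\epsilon$, stop them all for good. The orders at $t_k$ then use $Z$ only up to $T_k$. With minimal purchases, this defines a plan.

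By Lemma~\ref{lem:copy}, the expected output at $t_k$ given $Z$ is at most $\bar X_{t_k-\epsilon}$, where $\bar X:=0$ at negative times. It is therefore at most
\[
nZ_{T_k}+L_{t_k}+\mathsf e+n\omega_h.
\]
Since $L$ is non-decreasing, the cumulative purchase at $t_k$ is at most the expectation of $L_{t_k}+\mathsf e+n\omega_h$ given all the signs. The total cost of purchases is $\kappa h$ times the sum of the cumulative purchases. The loss of revenue is $o(1)$ by Lemma~\ref{lem:copy}. With \eqref{eq:near} and Step 2 we obtain
\begin{equation}\label{eq:Wlow}
W\ge V^*-\kappa\,\E\int_0^TL_t\,dt-C-o(1).
\end{equation}

\noindent\textbf{Step 4.} We return to continuous time. Take the policy of Proposition~\ref{prop:round}, and let $U^h_k$ be its cumulative purchase at $t_k$. Keep these purchases, but stop all units for good instead of executing the $n^2$-th start. Since $\E S\le Cn$, this costs at most $C$.

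Let $u'\in\mcU$ imitate the resulting policy with shift $\epsilon$. If $T_k>t_k+\epsilon$, so that the $k$-th sign is not available in time, $u'$ stops all units for good. Let $m_h$ be the largest number of atoms of all the $\mcN_i$ in one period, so that $\E m_h\le1+o(1)$. By Lemma~\ref{lem:copy} and Proposition~\ref{prop:round}, the process $U$ associated with $u'$ satisfies
\[
U_t\le U^h_{\lfloor t/h\rfloor}+1+m_h+n\omega_h,\qquad t<T .
\]
It follows, first under $\Prob^h$ and then under $\Prob$, that
\[
J(u')-\kappa\,\E\int_0^TU_t\,dt\ge W-C\gamma_n-o(1).
\]
The change of measure is allowed because $u'$ has at most $n^2$ starts and $U_t\le n+L_T$. Lemma~\ref{lem:withhold} and \eqref{eq:Wlow} now give $V\ge V^*-C\gamma_n-o(1)$. Let $h\to0$.
\end{proof}

\section{Lower bounds}\label{sec:low}
In the examples below $p_i=1$ and $\rho_i=0$. Let $A_t$ be the number of $i$ for which $\mcN_i$ has an atom $(s,e)$ with $s\le t$ and $e<\lambda_i(s)$. Every control has $X_t\le A_t$, with equality if all units are started at time $0$ and never stopped. We also note that $V^*\ge J(u)$ whenever $\bar X\le R$. Write $F(t):=1-e^{-t}$.

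\begin{proof}[Proof of Theorem~\ref{thm:low}]
(i) Take $T=1$, $\lambda_i=1$, $\psi_i=\ett_{[\alpha=\rm on]}$, $c_i=1/8$ and $Z=F$. Starting all units at time $0$ gives $\bar X=R$, so $V^*\ge n(1/e-1/8)$.

A unit that is ever started pays at least $1/8$. Conditionally on its first start, its expected time on is at most $\int_0^1F=1/e$. Since $1/(2e)>1/8$, half its expected revenue minus its expected cost is at most $1/(2e)-1/8$. A feasible control has $X_t\le\frac12X_t+\frac12\min\{A_t,nF(t)\}$. Therefore
\[
V\le n\Big(\frac1e-\frac18\Big)-\frac12\int_0^1\E\big(nF(t)-A_t\big)^+dt .
\]
As $A_t$ is binomial with parameters $n$ and $F(t)$, the last integral is of order $\sqrt n$.

\medskip
(ii) Take $T=2$, $Z=1+B$ and $\lambda_i(t)=(1-t)^+$. Then $A_1$ is binomial with parameters $n$ and $\varrho:=1-e^{-1/2}$. Define
\[
\tau:=\inf\{t:Z_t=\varrho+1/n\},\quad \tau':=\inf\{t>\tau:|Z_t-Z_\tau|=1/n\},\quad\tau'':=\inf\{t:Z_t=\varrho/2\}.
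\]
The \emph{winners} are the first half of the units if $Z_{\tau'}>Z_\tau$, and the second half otherwise. A winner earns at rate one during $(\tau',\tau'']$ if it is on and $\nu=0$. There is no other revenue.

The event $E:=[1\le\tau\le3/2]$ has probability bounded away from zero. On $E$, a unit that is on with $\nu=0$ at time $\tau$ and is never stopped has $\mathcal G_\tau$-conditional expected revenue at least some $k_1>0$ independent of $n$. Thus a unit started at time $0$ and never stopped has expected revenue $w_i\ge2k_2$ for some such constant $k_2>0$. Take $c_i=k_2$.

Start all units at time $0$, stop the losers at $\tau'$ and stop the winners at $\tau''$. This gives $\bar X\le R$, so $V^*\ge\sum_i(w_i-k_2)$.

Now consider a feasible control, and let $m$ be the number of units that are off after the orders at time $0$. Each of these falls short of $w_i-k_2$ by at least $k_2$. Since $X_\tau\le n\varrho+1$, on $E$ at least $A_1-m-n\varrho-1$ of the other units would have been on at $\tau$ but have been stopped. They forfeit their revenue. Hence
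\[
V^*-V\ge k_2\E m+k_1\E\big[\ett_E(A_1-n\varrho-1-m)^+\big]\ge\min\{k_1,k_2\}\,\Prob[E]\,\E(A_1-n\varrho-1)^+ ,
\]
which is of order $\sqrt n$.

\medskip
(iii) Take $T=1$, $\lambda_i=1$, $\psi_i=\ett_{[\alpha=\rm starting]}$, $c_i=1-1/e$, $\Phi(y)=|y|$ and
\[
D_t=n\big(F(t)-t/4\big)+\varsigma B_t .
\]
Each start earns at most its cost in expectation. So $J\le0$, with equality if each unit is started once, at time $0$, and is not stopped before it comes on.

Under a decentralized control, $X_t$ is, given $B$, a sum of independent Bernoulli variables with means at most $1-1/e$. Its conditional variance $v$ is therefore at least $\bar X_t/e$. If $v\ge1$, symmetrization and comparison of second and fourth moments give $\bar\E|X_t-D_t|\ge k_3\sqrt v$ for an absolute constant $k_3>0$. Also $\bar\E|X_t-D_t|\ge|\bar X_t-D_t|$. For $t\ge1/2$ we have $D_t\ge n/4$ with probability at least $1/2$. Treating the cases $\bar X_t\le n/8$ and $\bar X_t>n/8$ separately, we obtain $V^{\rm dec}_\Phi\le-k_4\sqrt n$ with $k_4>0$ absolute.

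A central operator can start all units at time $0$ and stop a unit that is on whenever $X_t>0$ and $X_t\ge D_t$. Then $X_t-D_t\le(D_t)^-$. With $\hat A:=A-nF$, going back to the last stop, or to time $0$, gives
\[
D_t-X_t\le1+\sup_{s\le t}\Big(\varsigma(B_t-B_s)-\frac n8(t-s)\Big)+\sup_{s\le t}\Big(\hat A_s-\hat A_t-\frac n8(t-s)\Big).
\]
The first supremum has mean at most $4\varsigma^2/n$. Similarly, $F(t)-t/4\ge t/4$ gives $\E(D_t)^-\le2\varsigma^2/n$. The second supremum has mean $o(\sqrt n)$, uniformly in $t$, because the empirical process $\hat A/\sqrt n$ is asymptotically equicontinuous and its supremum is bounded in $L^2$. Thus $V_\Phi\ge-6\varsigma^2/n-o(\sqrt n)$, and the claim follows for small $c$.
\end{proof}

\begin{rem}
We do not know whether the factor $\log^2(2n)$ in Theorem~\ref{thm:hard} is needed, or whether the theorem extends to revenues driven by a multi-dimensional diffusion. The results bound the error of the price decomposition and make no claim about the effort needed to compute a good price.
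\end{rem}

\end{document}
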